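# The Minimax Regret of Sequential Portfolios on an Arbitrary Range of Market Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a vanishing term, how closely an investor without short sales can follow the best constant rebalanced portfolio when the market vectors lie in a known set $X$. For every fixed set $X$ of nonzero nonnegative vectors, finite or not, the minimax regret over $n$ periods is $\frac d2\ln\frac n{2\pi}+\ln C+o(1)$. Here $d+1$ is the number of stocks needed to form the best portfolio in hindsight, and $C$ is the limiting value of an explicit sequential identification problem. The best Bayes mixture of constant portfolios obeys the same formula with an integral $J\ge C$ in place of $C$. For finite ranges in general position we determine exactly when $C<J$. In that case no sequence of priors is asymptotically minimax.

## 1. Introduction

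We ask how much capital an investor must give up for not knowing the future, when the possible outcomes of a single period are known in advance.

Let the *range* $X$ be a nonempty set of nonzero vectors in $[0,\infty)^m$. The $i$th coordinate of $x\in X$ is the factor by which stock $i$ changes in one period. A portfolio $b$ is a probability vector on the $m$ stocks. For $x^n=(x_1,\dots,x_n)\in X^n$ put

$$S_n(b)=\prod_{t=1}^n b\cdot x_t,\qquad S_n^*=\max_b S_n(b).\tag{1.1}$$

A sequential portfolio chooses $b_t$ as a function of $x^{t-1}$ and earns $\hat S_n=\prod_t b_t\cdot x_t$. The minimax regret is

$$R_n(X)=\inf_{b_1,\dots,b_n}\ \sup_{x^n\in X^n}\ \ln\frac{S_n^*}{\hat S_n}.\tag{1.2}$$

Cover and Gluss [1] obtained regret at most $c(X)\sqrt n$ for finite $X$ with positive entries. Cover [2] introduced the *Bayes mixtures* $\hat S_n=\int S_n\,dw$, where $w$ is a prior on portfolios. A Dirichlet prior gives regret at most $\frac{m-1}2\ln(n+1)+\ln2$ on every range [3]. Ordentlich and Cover [4] found $R_n$ exactly for the whole orthant. Their extremal markets are horse races, in which all stocks but one become worthless, so for a restricted range their value is only an upper bound. Later work adapts to the variation of prices [5] or attains regret of order $m\ln n$ efficiently [6, 7].

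We shall prove that, for every fixed range,

$$R_n(X)=\frac d2\ln\frac n{2\pi}+\ln C+o(1),\tag{1.3}$$

and we identify $d$ and $C$. A portfolio that does not know $n$ comes within any prescribed positive constant of (1.3) for large $n$. We also find the regret of the best Bayes mixture to the same accuracy, and show that it can be strictly larger.

Formulas of the shape (1.3) are classical in data compression, where the constant is the Jeffreys integral. See Shtarkov [8], Rissanen [9], Xie and Barron [10], and Takeuchi and Barron [11]. They apply to complete markets without arbitrage, where investment reduces to probability assignment. To our knowledge (1.3) has not been established for general ranges, even finite ones. A general range admits many systems of state prices, and different portfolios are fairly priced by different systems. This is why $C$ need not be a Jeffreys integral.

We use the standard superhedging duality [12]. Its connection with $S_n^*$ appears in [4, 13], and a related formula for prediction with contexts appears in [14]. Maximizing an information determinant at an estimated parameter is an idea from the design of experiments [15, 16]. That weighted averaging can be suboptimal is familiar in prediction with expert advice [17].

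## 2. Preliminary Properties

We identify portfolios that have the same return on every $x\in X$. The portfolios then form a polytope $B$, the orthogonal projection of the simplex on the span of $X$. Its vertices are single stocks.

A *price system* is a finitely supported function $q:X\to[0,\infty)$ such that

$$\rho_q(b):=\sum_x q(x)\,b\cdot x\le1\qquad\text{for all }b\in B.\tag{2.1}$$

Let $Q$ be the set of price systems. The set $B_q=\{b\in B:\rho_q(b)=1\}$ is a face of $B$, possibly empty or all of $B$. For $g:X\to[0,\infty]$ put

$$\Pi g=\sup_{q\in Q}\sum_x q(x)g(x),\tag{2.2}$$

the sum running over the support of $q$. On a function of $x^n$, the operator $\Pi$ acts in the last variable and gives a function of $x^{n-1}$. It is monotone, subadditive and positively homogeneous.

**Lemma 1.** *Let $U_k:X^k\to[0,\infty]$ be a finite or infinite sequence with $U_0<\infty$ and $\Pi U_{k+1}\le U_k$. Then some sequential portfolio satisfies $U_0\hat S_k\ge U_k$ for all $k$. Moreover, $R_n=\ln\Pi^nS_n^*$.*

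*Proof.* Suppose $\Pi g<\infty$. Then $g$ is finite, since $Q$ contains a small point mass at each $x$. For a finite $Y\subset X$, linear programming duality gives a vector $v\ge0$ with $\sum v_i\le\Pi g$ and $v\cdot x\ge g(x)$ on $Y$. Hence some portfolio satisfies $(\Pi g)\,b\cdot x\ge g(x)$ on $Y$. By compactness, one portfolio does so on all of $X$. Applying this to $g=U_{k+1}(x^k,\cdot)$ proves the first claim by induction.

The choice $U_k=\Pi^{n-k}S_n^*$ gives $R_n\le\ln\Pi^nS_n^*$. Conversely, every sequential portfolio has $\Pi^n\hat S_n\le1$ by (2.1), so $K\hat S_n\ge S_n^*$ implies $K\ge\Pi^nS_n^*$. ∎

Call $q$ *spanning* if its support spans the span of $X$. Define

$$d=\max\{\dim B_q:\ q\in Q\text{ spanning}\},\qquad \mathcal F=\{B_q:\ q\in Q\text{ spanning},\ \dim B_q=d\}.\tag{2.3}$$

The family $\mathcal F$ is finite.

**Lemma 2.** *Let $x^n\in X^n$.*

*(a) If $b$ maximizes $S_n$, then $\hat q=\frac1n\sum_t\delta_{x_t}/(b\cdot x_t)$ is a price system and $b\in B_{\hat q}$.*

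*(b) Some maximizer of $S_n$ lies in $B_q$ for a spanning $q\in Q$.*

*Proof.* For a finitely supported distribution $p$ on $X$, let $b$ maximize $W(b,p)=\sum p(x)\ln b\cdot x$. Differentiating toward any other portfolio shows that $q(x)=p(x)/(b\cdot x)$ satisfies (2.1), and clearly $\rho_q(b)=1$. The empirical distribution $p_n$ of $x^n$ gives (a).

For (b), let $p_0$ be uniform on a finite spanning subset of $X$, and let $b_\tau$ be optimal for $(1-\tau)p_n+\tau p_0$. Each $b_\tau$ lies in a face $B_q$ with $q$ spanning. There are finitely many faces, so a limit point $b_0$ as $\tau\downarrow0$ also lies in such a face. Since $W(\cdot,p_0)$ is bounded above, passing to the limit gives $W(b_0,p_n)\ge W(b',p_n)$ for every $b'$ holding all stocks in positive amounts. Such $b'$ are dense in $B$. ∎

If $d=0$, each spanning $q$ has $\rho_q$ maximized at a single vertex. That vertex is locally constant along a segment of spanning price systems, so it is the same for all of them. By Lemma 2 it is optimal on every sequence. Then $R_n=0$, and our results hold trivially with $C=J=1$. From now on $d\ge1$.

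The next lemma will handle portfolios near the boundary of a face. The termwise comparison comes from [3], and the use of a Dirichlet parameter below $\frac12$ from [10].

**Lemma 3.** *Let $v_0,\dots,v_d\in B$, write $b(\lambda)=\sum\lambda_iv_i$, and let $D$ be the Dirichlet$(\frac14,\dots,\frac14)$ law. There is $c_d>0$ such that, for all $n\ge1$, all $x^n$ and all probability vectors $\lambda$,*

$$\int S_n(b(\lambda'))\,dD(\lambda')\ \ge\ c_d\,n^{-d/2}\Big(\min_i\lambda_i+\frac1n\Big)^{-1/4}S_n(b(\lambda)).\tag{2.4}$$

*Proof.* As a function of $\lambda$, $S_n(b(\lambda))$ is a nonnegative combination of the multinomial probabilities $P_\lambda(k)$, where $k_0+\dots+k_d=n$. It suffices to treat one of these, and we may assume $P_\lambda(k)>0$. Put $I=\sum k_i\ln(k_i/n\lambda_i)$. By Stirling's formula, up to factors depending only on $d$,

$$\int P_{\lambda'}(k)\,dD\asymp n^{1-(d+1)/4}\prod_i(k_i+1)^{-3/4},\qquad P_\lambda(k)\asymp n^{1/2}e^{-I}\prod_i(k_i+1)^{-1/2}.$$

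Their ratio is of order $n^{-d/2}e^{I}\prod_i(n/(k_i+1))^{1/4}$, and each $n/(k_i+1)$ is at least $\frac12$. Relative entropy dominates squared Hellinger distance, so $I\ge(\sqrt{k_i}-\sqrt{n\lambda_i})^2$. Hence $k_i+1\le2(n\lambda_i+1)e^{I}$. Use this for the smallest $\lambda_i$. ∎

Now fix $F\in\mathcal F$. Let $F^\circ$ be its relative interior, $db$ its $d$-dimensional volume, and $r(b)$ the distance from $b$ to its relative boundary. Let $T$ be the linear space parallel to $F$, and $x_F$ the orthogonal projection of $x$ on $T$. Since returns are nonnegative throughout $F$,

$$|x_F|\le \frac{b\cdot x}{r(b)}\qquad(b\in F^\circ,\ x\in X).\tag{2.5}$$

Let $Q_F=\{q\in Q:F\subset B_q\}$. By the maximality of $d$, every spanning $q\in Q_F$ has $B_q=F$. For $b\in F^\circ$ and $q\in Q_F$ define

$$H(b,q)=\sum_xq(x)\frac{x_Fx_F^{\mathsf T}}{b\cdot x},\qquad h(b,q)=\sqrt{\det H(b,q)},\qquad j_F(b)=\sup_{q\in Q_F}h(b,q).\tag{2.6}$$

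The determinant is taken on $T$. Terms with $b\cdot x=0$ have $x_F=0$ and are omitted. Let $\mu_F$ be the measure $j_F(b)\,db$. It may be computed in any affine coordinates on $F$.

Finally, $F$ is covered by finitely many $d$-simplices whose vertices are vertices of $F$. In each of them the barycentric coordinates $\lambda$ of $b$ satisfy

$$\min_i\lambda_i\le K_F\,r(b)\tag{2.7}$$

for a constant $K_F$, because the boundary of the simplex is no farther from $b$ than that of $F$.

**Lemma 4.** *The function $j_F$ is finite, positive and continuous on $F^\circ$, and $j_F=\sup_l h(\cdot,q_l)$ for some sequence of spanning $q_l\in Q_F$. The measure $\mu_F$ is finite, and $\mu_F\{r<\delta\}=O(\sqrt\delta)$.*

*Proof.* By (2.5), $\operatorname{tr}H(b,q)\le r(b)^{-2}$. Also, for $u\in T$ with $\theta=|u|/r(b)<1$,

$$(1+\theta)^{-d/2}h(b,q)\le h(b+u,q)\le(1-\theta)^{-d/2}h(b,q).\tag{2.8}$$

Thus $j_F$ is finite and continuous. It is positive because $H(b,q)$ is positive definite for spanning $q$. Mixing any $q\in Q_F$ with a small multiple of a spanning one shows that spanning $q$ suffice in (2.6). Choose countably many that approach the supremum on a countable dense set. By (2.8) they do so everywhere.

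In a covering simplex with vertices $v_i$, the Cauchy–Schwarz inequality gives

$$\frac{(\sum_i u_i\,v_i\cdot x)^2}{b\cdot x}\le\sum_i\frac{u_i^2}{\lambda_i}\,v_i\cdot x .$$

Summing against $q$ bounds the form $H(b,q)$ by $\sum u_i^2/\lambda_i$, where $\sum u_i=0$. Therefore $d\mu_F\le\prod_{i=0}^d\lambda_i^{-1/2}\,d\lambda_1\cdots d\lambda_d$ on the simplex. With (2.7) this proves the last two claims. ∎

Write $\kappa_n=(n/2\pi)^{d/2}$. We need the following form of Laplace's method.

**Lemma 5.** *For each $n$ in an infinite set, let a sequence $x^n\in X^n$ be given, and let $b_n$ maximize $S_n$ on $F$, with $S_n(b_n)>0$. Suppose $b_n\to b\in F^\circ$ and*

$$H_n:=\frac1n\sum_t\frac{(x_t)_F(x_t)_F^{\mathsf T}}{(b_n\cdot x_t)^2}\to H .$$

*For $u\in T$, let $\psi_n(u)=S_n(b_n+u/\sqrt n)/S_n(b_n)$ if the argument lies in $F$, and $\psi_n(u)=0$ otherwise. Then $\psi_n(u)\to e^{-u^{\mathsf T}Hu/2}$ locally uniformly. If $H$ is nonsingular, then*

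$$\frac{\kappa_n\int_FS_n\,db}{S_n(b_n)}\to(\det H)^{-1/2}.\tag{2.9}$$

*Proof.* Put $z_t=u\cdot x_t/(\sqrt n\,b_n\cdot x_t)$. For large $n$ the maximum is interior, so $\sum z_t=0$. Also $\sum z_t^2=u^{\mathsf T}H_nu$, and $|z_t|=O(|u|/\sqrt n)$ by (2.5). Expanding $\sum\ln(1+z_t)$ proves the first claim.

If $H$ is nonsingular, then eventually $\psi_n\le e^{-1}$ on a sphere of some fixed radius $A$. Since $\psi_n$ is log-concave with maximum $\psi_n(0)=1$, we get $\psi_n(u)\le e^{1-|u|/A}$. Dominated convergence gives (2.9). ∎

For $q\in Q_F$ and $b\in F$, the function $p_b(x)=q(x)\,b\cdot x$ is a probability distribution. Let $P_b$ and $E_b$ refer to independent draws from $p_b$. Writing $q^n(x^n)=\prod q(x_t)$, we have $P_b(x^n)=q^n(x^n)S_n(b)$. The last lemma is a weighted version of the lower bound in [9, 11].

**Lemma 6.** *Let $q\in Q_F$ be spanning. For $b\in F^\circ$, the maximizers of $S_n$ on $F$ converge to $b$, $P_b$-almost surely.*

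*Further, let $G_n\ge0$ be functions on $X^n$ and let $g\ge0$ be continuous on $F$. Suppose that $\liminf G_n/\max_FS_n\ge g(b)$, $P_b$-almost surely, for every $b\in F^\circ$. Then*

$$\liminf_n\ \kappa_n^{-1}\sum_{x^n}q^n(x^n)G_n(x^n)\ \ge\ \int_Fg(b)\,h(b,q)\,db.\tag{2.10}$$

*Proof.* Almost surely the empirical distributions converge to $p_b$. The concave functions $n^{-1}\ln S_n$ then converge locally uniformly on $F^\circ$ to $W(\cdot,p_b)$. At $b$ this limit has gradient $\sum q(x)x_F=0$ and negative definite Hessian $-H(b,q)$. Hence the maximizers converge to $b$, and $H_n\to H(b,q)$.

Put $Z_n=\int_FS_n\,db$. Discarding the sequences with $Z_n=0$ gives

$$\sum q^nG_n\ \ge\ \int_FE_b[G_n/Z_n]\,db .$$

By (2.9), $\liminf G_n/(\kappa_nZ_n)\ge g(b)h(b,q)$ almost surely. Fatou's lemma completes the proof. ∎

## 3. Asymptotically Minimax Sequential Portfolios

Define functions of $x^n$ by

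$$M_n^F=\int_FS_n\,d\mu_F,\qquad \Phi_n=\max_{F\in\mathcal F}M_n^F,\qquad\Psi_n=\sum_{F\in\mathcal F}M_n^F.\tag{3.1}$$

We have $\sum_xq(x)M_{n+1}^F(x^n,x)\le M^F_n(x^n)$ for every $q\in Q$, with equality if $q\in Q_F$. Hence $\Pi\Phi_{n+1}\ge\Phi_n$ and $\Pi\Psi_{n+1}\le\Psi_n$. So the numbers $C_n=\Pi^n\Phi_n$ are nondecreasing, and the numbers $\bar C_n=\Pi^n\Psi_n$ are nonincreasing. Put

$$C=\lim_nC_n,\qquad \mu=\sum_{F\in\mathcal F}\mu_F,\qquad J=\mu(B).\tag{3.2}$$

Then, for every $n$,

$$0<\max_F\mu_F(F)\le C_n\le C\le\bar C_n\le J<\infty.\tag{3.3}$$

**Theorem 1.** *For every nonempty set $X$ of nonzero vectors in $[0,\infty)^m$,*

$$R_n(X)=\frac d2\ln\frac n{2\pi}+\ln C+o(1).\tag{3.4}$$

*For each $\varepsilon\in(0,1)$ there is a sequential portfolio, depending on $X$ and $\varepsilon$ but not on the horizon, such that*

$$\sup_{x^n\in X^n}\ln\frac{S_n^*}{\hat S_n}\le R_n(X)+\ln\frac1{1-\varepsilon}+o(1).\tag{3.5}$$

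*The same portfolio satisfies, for all $n\ge1$ and all $x^n\in X^n$,*

$$\ln\frac{S_n^*}{\hat S_n}\le\frac d2\ln n+\ln\binom m{d+1}+\ln\frac1\varepsilon+c'_d,\tag{3.6}$$

*where $c_d'$ depends only on $d$.*

*Remark.* The constant has the following meaning. A hidden portfolio $b$ is drawn from $\mu/J$. At each step an observer chooses $q\in Q$ and sees $x$ with probability $q(x)\,b\cdot x$. With the remaining probability $1-\rho_q(b)$ the observer is eliminated. By backward induction, $\bar C_n/J$ is the supremum of the probability of surviving $n$ steps. Likewise, $C_n/J$ is the supremum of the probability of surviving $n$ steps and then naming the face that contains $b$.

*Proof.* **Lower bound.** Let

$$L_k(x^k)=\liminf_{n\to\infty}\kappa_n^{-1}\,(\Pi^{n-k}S_n^*)(x^k).$$

Since price systems have finite support, $L_k\ge\Pi L_{k+1}$. We shall show that $L_k\ge\Phi_k$.

Fix $x^k$, a face $F\in\mathcal F$ and a spanning $q\in Q_F$. For a continuation $y^n$, let $\hat b(y^n)$ maximize $S_n(\cdot\,;y^n)$ on $F$. Then

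$$G_n(y^n):=S^*_{k+n}(x^k,y^n)\ \ge\ S_k(\hat b(y^n);x^k)\,\max_FS_n(\cdot\,;y^n).$$

So Lemma 6 applies with $g=S_k(\cdot\,;x^k)$. Using $q$ in every application of $\Pi$, and noting that $\kappa_{n+k}/\kappa_n\to1$, we obtain

$$L_k(x^k)\ge\int_FS_k(b)\,h(b,q)\,db.\tag{3.7}$$

We next let the price system depend on an estimate of $b$. Take $q_1,\dots,q_N$ from Lemma 4. For a block $y^s$, let $l(y^s)\le N$ maximize $h(\hat b(y^s),q_l)$, with an arbitrary choice if $\hat b(y^s)\notin F^\circ$. Use $q_1$ for $s$ steps and then apply (3.7) with $q_{l(y^s)}$:

$$L_k(x^k)\ge\sum_{y^s}q_1^s(y^s)\,L_{k+s}(x^k,y^s)\ge\int_FS_k(b)\,E_b\big[h(b,q_{l(y^s)})\big]\,db.\tag{3.8}$$

Here $E_b$ is formed with $q_1$. As $s\to\infty$ we have $\hat b(y^s)\to b$ almost surely, so $h(b,q_{l(y^s)})\to\max_{l\le N}h(b,q_l)$. Fatou's lemma in $s$, followed by monotone convergence in $N$, gives $L_k\ge M_k^F$.

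Thus $L_k\ge\Phi_k$, and $L_0\ge\Pi^kL_k\ge C_k$ for every $k$. By Lemma 1,

$$\liminf_n e^{R_n}/\kappa_n=L_0\ge C.\tag{3.9}$$

**The portfolio.** Let $U_k=\lim_n\Pi^{n-k}\Phi_n$. The limit is monotone, $\Phi_k\le U_k\le\Psi_k$, and $U_0=C$. Passing to the limit for each fixed $q$ gives $\Pi U_{k+1}\le U_k$. By Lemma 1, some sequential portfolio has capital at least $\Phi_n/C$ at every time $n$.

Let $\nu$ be the average, over all sets of $d+1$ stocks, of the law $D$ of Lemma 3. Give the fraction $1-\varepsilon$ of the initial capital to the portfolio just found, and the rest to the Bayes mixture with prior $\nu$. The combined holdings form a sequential portfolio with

$$\hat S_n\ge\frac{1-\varepsilon}C\,\Phi_n+\varepsilon\int S_n\,d\nu.\tag{3.10}$$

By Lemma 2(b) and Carathéodory's theorem, $S_n^*$ is attained with at most $d+1$ stocks. Lemma 3 therefore gives (3.6).

**Upper bound.** We claim that

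$$\liminf_n\ \inf_{x^n}\ \kappa_n\hat S_n/S_n^*\ \ge\ (1-\varepsilon)/C.\tag{3.11}$$

Choose times $n$ and sequences $x^n$ along which the left side is approached, and choose maximizers $b_n$ as in Lemma 2(b). After passing to a subsequence, all $b_n$ lie in one face $F=B_q$ with $q$ spanning, and $b_n\to b\in F$. There are two cases.

Suppose first that $\dim F<d$ or $b\notin F^\circ$. Then $b_n$ is a mixture of $d+1$ stocks whose smallest weight tends to zero. This follows from Carathéodory's theorem if $\dim F<d$, and from (2.7) otherwise. Lemma 3 gives $\kappa_n\int S_n\,d\nu/S_n^*\to\infty$.

Suppose instead that $F\in\mathcal F$ and $b\in F^\circ$. Let $\hat q_n$ be the price system of Lemma 2(a). For large $n$ the face $B_{\hat q_n}$ contains the point $b_n\in F^\circ$, so it contains $F$. Thus $\hat q_n\in Q_F$ and $H_n=H(b_n,\hat q_n)$. These matrices are bounded by (2.5), so we may assume $H_n\to H$. By the definition and continuity of $j_F$, we have $\sqrt{\det H}\le j_F(b)$. Lemma 5 and Fatou's lemma give

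$$\liminf\frac{\kappa_nM_n^F}{S_n^*}\ \ge\ \frac{j_F(b)}{(2\pi)^{d/2}}\int_Te^{-u^{\mathsf T}Hu/2}\,du\ \ge\ 1.$$

The last inequality also holds for singular $H$, since then the integral is infinite and $j_F(b)>0$.

In either case (3.10) yields (3.11). Letting $\varepsilon\downarrow0$ and using (3.9) proves (3.4). Then (3.11) gives (3.5). ∎

*Remark.* The integer $d+1$ is the least number of stocks that suffices to attain $S_n^*$ on every sequence from $X$. We saw that it suffices. If $d$ stocks always did, Lemma 3 in dimension $d-1$ would give $R_n\le\frac{d-1}2\ln n+O(1)$, contrary to (3.4).

We now restrict the investor to Bayes mixtures. Let $R_n^{\rm mix}(X)$ be the infimum in (1.2) over these portfolios, where the prior may depend on $X$ and $n$.

**Theorem 2.** *For every range $X$ as in Theorem 1,*

$$R_n^{\rm mix}(X)=\frac d2\ln\frac n{2\pi}+\ln J+o(1).\tag{3.12}$$

*Consequently $R_n^{\rm mix}-R_n\to\ln(J/C)$.*

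*Proof.* The prior $(1-\varepsilon)\mu/J+\varepsilon\nu$ satisfies (3.10) with $J$ in place of $C$. The upper bound follows as before.

For the lower bound, suppose that for infinitely many $n$ there are priors $w_n$ with

$$K\kappa_n\int S_n\,dw_n\ge S_n^*\quad\text{on }X^n.\tag{3.13}$$

We must show $K\ge J$, and we may assume that $w_n\to w$ weakly.

Fix $F\in\mathcal F$, a spanning $q\in Q_F$, and a continuous $g\ge0$ on $F$. The map $b\mapsto p_b$ is affine and injective. Let $\tilde b_n\in F$ minimize the Euclidean distance from $p_b$ to the empirical distribution of $x^n$. It is a continuous function of that distribution. For $b\in B$ put

$$\phi_n(b)=\sum_{x^n}q^n(x^n)\,S_n(b)\,g(\tilde b_n)\ \le\ \rho_q(b)^n\max g .$$

Let $b_n'\to b$ in $B$. If $b\notin F$, then $\rho_q(b)<1$ because $B_q=F$, and so $\phi_n(b_n')\to0$. If $b\in F$, then $\phi_n(b'_n)$ is at most the mean of $g(\tilde b_n)$ under independent draws from $q(x)\,b_n'\cdot x/\rho_q(b_n')$. By Chebyshev's inequality the empirical distribution then tends to $p_b$ in probability, so $\limsup\phi_n(b_n')\le g(b)$. Skorokhod's representation and Fatou's lemma for bounded functions now give

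$$\limsup\int\phi_n\,dw_n\le\int_Fg\,dw .$$

Multiply (3.13) by $q^n(x^n)g(\tilde b_n)$ and sum over $x^n$. Lemma 6 with $G_n=g(\tilde b_n)S_n^*$ yields

$$K\int_Fg\,dw\ge\int_Fg(b)\,h(b,q)\,db .$$

As $g$ is arbitrary, the measure $Kw$ dominates $h(b,q)\,db$ on $F$. Partition $F^\circ$ according to which of $h(\cdot,q_1),\dots,h(\cdot,q_N)$ is largest, and let $N\to\infty$. This gives $Kw(F^\circ)\ge\mu_F(F)$. The sets $F^\circ$ are disjoint, so $K\ge J$. ∎

If $\mathcal F$ has one member, then $C=J$ by (3.3). This happens in particular when a spanning price system prices every stock at one, which for finite $X$ includes all markets with a strictly positive martingale measure.

For the finite ranges of [1] we can say more. Call a finite range *regular* if $\dim B_q\le d$ for every $q\in Q$, spanning or not.

**Theorem 3.** *For a given number of stocks and of outcomes, Lebesgue almost every finite range is regular. If $X$ is regular, then $C=J$ if and only if $\mathcal F$ has one member, and*

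$$\bar C_k-C_k=O\big(\sqrt{(\ln k)/k}\big),\tag{3.14}$$

*with an implied constant depending on $X$.*

*Proof.* Form the matrix whose rows are the vectors of $X$ and a row of ones. For almost every $X$, all its square submatrices are nonsingular. Assume this, and let $q\in Q$ have support $Y$ and $B_q\neq\emptyset$. Let $I$ be the set of stocks with $\sum q(x)x_i=1$.

On the columns $I$, the row of ones is a combination of the rows in $Y$. Hence $|Y|\ge|I|$, and these rows span $\mathbb R^I$. We can therefore put small positive weights on $X\setminus Y$ and adjust the weights on $Y$ so that $q$ remains a price system with the same $I$. The new system is spanning and has the same face. So $X$ is regular.

Now let $X$ be regular, and let $F\ne F'$ belong to $\mathcal F$. No $B_q$ contains both, since such a face would have dimension above $d$. Because $Q$ is compact,

$$C\le\bar C_1=\max_{q\in Q}\int\rho_q\,d\mu<J.$$

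This proves the criterion.

Compactness also gives $\eta>0$ such that every $q$ has $\rho_q\le1-\eta$ at some vertex of $F$ or $F'$. Let $F_\delta=\{b\in F:r(b)\ge\delta\}$, a convex set. Each of its points is a mixture that gives weight at least a constant times $\delta$ to any prescribed vertex of $F$. Hence, for some $c>0$,

$$\tfrac12\big(\rho_q(b)+\rho_q(b')\big)\le1-c\delta\qquad(q\in Q,\ b\in F_\delta,\ b'\in F'_\delta).\tag{3.15}$$

Let $A_k$ and $A_k'$ be the parts of $M_k^F$ and $M_k^{F'}$ coming from $F_\delta$ and $F'_\delta$. In one period they are multiplied by $b\cdot x$ and $b'\cdot x$, where $b\in F_\delta$ and $b'\in F_\delta'$ are the posterior means. By (3.15) and the inequality of the arithmetic and geometric means,

$$\Pi^k\sqrt{A_kA_k'}\le J(1-c\delta)^k.$$

Also $\min(M_k^F,M_k^{F'})\le\sqrt{A_kA_k'}+(M_k^F-A_k)+(M_k^{F'}-A_k')$. By Lemma 4, $\Pi^k$ of each of the last two terms is $O(\sqrt\delta)$. Since

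$$\Psi_k\le\Phi_k+\sum_{F\ne F'}\min(M_k^F,M_k^{F'}),$$

we obtain $\bar C_k-C_k=O(e^{-c\delta k}+\sqrt\delta)$. Take $\delta=(\ln k)/(ck)$. ∎

## 4. Examples

**Stocks that double or halve.** The example in [1] has $X=\{(1,2),(1,\frac12)\}$. The system $q=(\frac13,\frac23)$ is the only one that prices both assets at one. Thus $d=1$ and

$$C=\int_0^1\frac{d\beta}{\sqrt{(1+\beta)(2-\beta)}}=2\arcsin\tfrac13 .$$

With two such stocks, $X=\{1\}\times\{2,\frac12\}^2$ and the market is incomplete. Here $d=2$ and $\mathcal F=\{B\}$. The members of $Q_B$ give weights $(\theta,1-\theta,1-\theta,1+\theta)/3$ to the outcomes up-up, up-down, down-up and down-down. Let $\beta_1,\beta_2$ be the holdings of the two stocks, and $\sigma=\beta_1+\beta_2$. Direct calculation gives

$$\det H=\frac{3(1-\theta)(1+\sigma+3\theta)}{16\prod_{x\in X}b\cdot x}.$$

The maximizing value $\theta=(2-\sigma)/6$ varies with the portfolio, and

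$$C=J=\int_{\beta_1,\beta_2\ge0,\ \sigma\le1}\frac{4+\sigma}{8\sqrt{\prod_{x\in X}b\cdot x}}\,d\beta_1\,d\beta_2.\tag{4.1}$$

**A market in which every prior falls short.** Let $X=\{a_1,a_2\}$, where

$$a_1=(1,0,c),\qquad a_2=(0,1,c),\qquad \tfrac12<c<1 .$$

This is a two-horse race with a track take, in which cash may be held. Put $\tau=1/c-1$. The undominated price systems form the segment from $(1,\tau)$ to $(\tau,1)$. The range is regular, $d=1$, and $\mathcal F$ consists of the two edges joining a horse to cash.

On the first edge the returns on $a_1,a_2$ are $p$ and $(1-p)/\tau$, where $c\le p\le1$, and $d\mu=dp/\sqrt{p(1-p)}$. Thus $J=4\arccos\sqrt c$. We claim that

$$C=\int_c^1\frac{2p-1}{p+c-1}\,\frac{dp}{\sqrt{p(1-p)}}.\tag{4.2}$$

Let $z$ be the number of $a_1$'s minus the number of $a_2$'s. For fixed $k$, the function $\Psi_k$ is a positive mixture of functions $\cosh(\alpha z)$. So it is even and nondecreasing in $|z|$. On such a function $G$, defined on the integers of one parity,

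$$\Pi G(z)=G(|z|+1)+\tau G(|z|-1),$$

which is again even and nondecreasing in $|z|$. The observer therefore maximizes survival by using $(1,\tau)$ when $z>0$, $(\tau,1)$ when $z<0$, and $(\frac1{2c},\frac1{2c})$ when $z=0$.

Take a hidden portfolio on the first edge with $c<p<1$. In any excursion of $z$ from zero the factors $\tau$ cancel. The excursion thus has $1/(2c)$ times its probability under the ordinary random walk with upward probability $p$. So the observer returns to zero with probability $(1-p)/c$, and remains on the positive side forever with probability $(2p-1)/(2c)$. Survival forever on the negative side has probability zero, because each step there is survived with probability $\tau p+(1-p)/\tau<1$.

Summing the geometric series gives the survival probability $(2p-1)/(2(p+c-1))$. Adding the two edges gives $\lim\bar C_k$, which equals $C$ by Theorem 3. This proves (4.2).

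The first factor in the integrand increases from $1$ to $1/c$. Hence

$$\ln 2c<\lim_n\,(R_n^{\rm mix}-R_n)<\ln2.\tag{4.3}$$

**The remainder can vanish arbitrarily slowly.** Let $\omega_n>0$ tend to zero. We construct a countable $X\subset[\frac12,\frac32]^3$ such that

$$R_n(X)\le\ln(\kappa_nC)-\omega_n\quad\text{for infinitely many }n.\tag{4.4}$$

Let $y^\pm(\delta)=(1\pm\delta,\,1\mp\delta,\,1+\delta^4)$. For a sequence $\frac12\ge\delta_1>\delta_2>\cdots\to0$, put $X_l=\{y^\pm(\delta_i):i\le l\}$ and $X=\bigcup_l X_l$.

On every outcome the third stock beats the average of the first two. So no $B_q$ contains both of the first two stocks. Each of them beats the third stock on some outcomes and loses to it on others. It follows that, for $X$ and for each $X_l$ with $l\ge2$, we have $d=1$ and $\mathcal F$ consists of the edges $\{1,3\}$ and $\{2,3\}$. Theorem 3 and (2.6) give $C(X_l)<J(X_l)\le J(X)$.

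On the other hand, $C(X)=J(X)$. To see this, let the observer put weight $1/(2+2\delta^4)$ on each of $y^\pm(\delta)$ for $k=\lceil\delta^{-3}\rceil$ steps, where $\delta=\delta_l$. Let $\beta$ be the difference of the first two holdings of the hidden portfolio. Every sequence of signs has at least $(1+\delta^4)^{-k}$ times its probability under a coin with probabilities $\frac12(1\pm\delta\beta)$. As $l\to\infty$ this factor tends to one, while $k\delta^2\to\infty$. For each $\beta\ne0$, the observer therefore survives and names the correct edge by majority vote with probability tending to one.

Finally, for $l\ge2$,

$$R_n(X)\le R_n(X_l)+n\ln\frac{1+\delta_{l+1}}{1-\delta_{l+1}}.\tag{4.5}$$

Indeed, Lemma 2(a) gives $\Pi S_{t+1}^*\ge S_t^*$. So the minimax portfolio of Lemma 1 for $X_l$ and horizon $n$ has regret at most $R_n(X_l)$ at all earlier times as well. Run it on the periods whose outcomes lie in $X_l$. Each other period costs at most the logarithm in (4.5).

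Now fix $\delta_1,\delta_2$ and proceed inductively. By Theorem 1, choose $n_l\ge l$ with $R_{n_l}(X_l)\le\ln(\kappa_{n_l}J(X_l))-2\omega_{n_l}$. Then choose $\delta_{l+1}<\delta_l/2$ so that the last term of (4.5) is at most $\omega_{n_l}$ at $n=n_l$. This proves (4.4).

## 5. Concluding Remarks

The loss $c(X)/\sqrt n$ per period in [1] can be replaced by $n^{-1}\big(\frac d2\ln\frac n{2\pi}+\ln C+o(1)\big)$ on every range, and no smaller $d$ or $C$ is possible. A Bayes mixture must pay for each face in $\mathcal F$ separately. The minimax portfolio can pay less when no price system is fair to all those faces at once.

Two features of Theorem 1 cannot be removed in general. The remainder has no universal rate, by (4.4). Some loss for not knowing the horizon is unavoidable already for horse races [18].

Our results keep $m$ and $X$ fixed, and we make no claim about computational cost. We have not obtained a rate in (3.4) for finite ranges, or an analogue of (3.14) for ranges that are not regular.

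## References

1. T. M. Cover and D. H. Gluss, Empirical Bayes stock market portfolios, *Adv. in Appl. Math.* **7** (1986), 170–181.
2. T. M. Cover, Universal portfolios, *Math. Finance* **1** (1991), 1–29.
3. T. M. Cover and E. Ordentlich, Universal portfolios with side information, *IEEE Trans. Inform. Theory* **42** (1996), 348–363.
4. E. Ordentlich and T. M. Cover, The cost of achieving the best portfolio in hindsight, *Math. Oper. Res.* **23** (1998), 960–982.
5. E. Hazan and S. Kale, On stochastic and worst-case models for investing, *Advances in Neural Information Processing Systems* **22** (2009).
6. R. Jézéquel, D. M. Ostrovskii and P. Gaillard, Efficient and near-optimal online portfolio selection, arXiv:2209.13932.
7. *Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$*, arXiv:2612.38058.
8. Yu. M. Shtarkov, Universal sequential coding of single messages, *Problems Inform. Transmission* **23** (1987), 175–186.
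9. J. Rissanen, Fisher information and stochastic complexity, *IEEE Trans. Inform. Theory* **42** (1996), 40–47.
10. Q. Xie and A. R. Barron, Asymptotic minimax regret for data compression, gambling, and prediction, *IEEE Trans. Inform. Theory* **46** (2000), 431–445.
11. J. Takeuchi and A. R. Barron, Asymptotically minimax regret by Bayes mixtures, arXiv:2406.17929.
12. H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, de Gruyter, Berlin, 2002.
13. A. Garivaltis, Multilinear superhedging of lookback options, arXiv:1810.02447.
14. Z. Liu, I. Attias and D. M. Roy, Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood, arXiv:2410.03849.
15. H. Chernoff, Locally optimal designs for estimating parameters, *Ann. Math. Statist.* **24** (1953), 586–602.
16. H. Chernoff, Sequential design of experiments, *Ann. Math. Statist.* **30** (1959), 755–770.
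17. J. Kivinen and M. K. Warmuth, Averaging expert predictions, in *Proc. EuroCOLT* (1999), 153–167.
18. K. Watanabe and T. Roos, Achievability of asymptotic minimax regret by horizon-dependent and horizon-independent strategies, *J. Mach. Learn. Res.* **16** (2015), 2357–2375.
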